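\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bfew}{\beta_{\mathrm{few}}}
\newcommand{\bmany}{\beta_{\mathrm{many}}}

\title{Optimal Exponents for Multi-Party Poisoning Attacks}
\author{Claude}
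\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(k,p)$-poisoning adversary corrupts $k$ of the $m$ parties of a learning protocol and keeps each of their messages within total variation distance $p$ of the honest one. Mahloujifar, Mahmoody and Mohammed (ICML 2019) showed that such an adversary can raise the probability of any bad property from $\mu$ to $\mu^{1-pq}$, where $q=k/m$. We improve this exponent for all $k$, $m$ and $0<p<1$, and we give protocols that match our attacks.

For every fixed number of parties, the optimal exponent is $1-q(1-\alpha)$, where $\alpha$ solves $(1-\alpha)\alpha^{\alpha/(1-\alpha)}=p$. If instead $\mu$ and $q<1$ are fixed and the number of parties grows, a strictly smaller exponent takes over. We determine it too, and with it the minimax success probability up to a factor of $e$. Both exponents are $1-(e-o(1))pq$ as $p\to0$. Our attacks are online, use only clean labels, and run in polynomial time. They also apply to real-valued losses. For these we further show that the risk can be raised by an amount linear, rather than quadratic, in the scale of its fluctuations.
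\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm turns random training examples into a hypothesis. Even with honest data, there is some probability $\mu$ that the hypothesis is bad: it may have large risk, or it may fail on an important instance. A basic measure of the robustness of the algorithm is how much this probability can grow when part of the data is supplied by an adversary.

\paragraph{Poisoning attacks.} Learning from adversarial data has been studied since the work of Valiant \cite{Val85} and of Kearns and Li \cite{KL93}. We are interested in \emph{universal} attacks, which work against every learner and therefore limit every defense. For a single data source, such attacks were given in \cite{MM17,MDM18}, building on \cite{ACMPS14}. These works use the $p$-tampering model, in which each example is handed to the adversary with independent probability $p$.

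\paragraph{Multi-party poisoning.} In collaborative and federated learning, the data comes from $m$ providers, each of which may speak many times. Mahloujifar, Mahmoody and Mohammed \cite{MMM19} defined $(k,p)$-poisoning for this setting. The adversary picks $k$ providers in advance and may move the distribution of each of their messages by $p$ in total variation distance. Their main theorem gives an efficient attack that raises $\mu$ to $\mu^{1-pk/m}$, up to an arbitrarily small error, in every protocol.\footnote{This is the bound in the abstract, the introduction and the proof of \cite{MMM19}. The formal statement in the full version has $p$ in place of $pk/m$ in the exponents, which we read as a misprint.} To our knowledge it is still the best bound in this model. It is tight for $p=1$, which leaves the following question.
\begin{quote}
\emph{For $p<1$, what is the smallest exponent $\beta$ such that every protocol admits a $(k,p)$-poisoning attack that raises $\mu$ to $\mu^{\beta}$?}
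\end{quote}

\subsection{Our Contribution}

We answer this question, and we show that the answer changes when the number of parties is large compared with $\ln(1/\mu)$. Let $q=k/m$. Define $\alpha=\alpha(p)\in(0,1)$ and $\bfew=\bfew(p,q)$ by
\begin{equation}\label{eq:few}
(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}=p,\qquad \bfew=1-q(1-\alpha).
\end{equation}
Define $\bmany=\bmany(p,q)$ as the unique $\beta\in[\alpha,1)$ with
\begin{equation}\label{eq:many}
\beta\,\bigl(1-\Lambda_p(\beta)\bigr)=1-q,\qquad\text{where}\quad
\Lambda_p(\beta)=\frac1p\,\max_{p\le b\le1}\,(b-p)\bigl(b^{1-1/\beta}-1\bigr).
\end{equation}
Lemma~\ref{lem:exp} shows that these numbers are well defined, and that for $0<p,q<1$,
\[
1-epq\ \le\ \bmany\ <\ \bfew\ <\ 1-pq .
\]

\begin{theorem}[Optimal $(k,p)$-poisoning--\textbf{informal}]
Consider any $m$-party protocol and any bad property of probability $\mu$.
\begin{enumerate}
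\item A polynomial-time $(k,p)$-poisoning attack raises this probability to (arbitrarily close to) $\mu^{\bfew}$. For all $m,k,p$ and infinitely many $\mu$, there is a protocol in which no attack exceeds $\mu^{\bfew}$.
\item If $\mu$ and $q<1$ are fixed and $m\to\infty$, a polynomial-time attack reaches $\mu^{\bmany}-o(1)$. For all $k<m$, $p$ and $\mu$, there is a protocol in which no attack exceeds $e\cdot\mu^{\bmany}$.
\end{enumerate}
\end{theorem}

The formal versions are Theorems~\ref{thm:attacks} and~\ref{thm:tight}. Our attacks use the same corruption model and the same oracles as \cite{MMM19}. The upper bounds hold against computationally unbounded adversaries.

\paragraph{Example.} For $k=m$ and $p=1/4$, the exponent drops from $3/4$ to $1/2$. An event of probability $10^{-4}$ is thus raised to $10^{-2}$ rather than $10^{-3}$. For $p=4/9$ and $q=5/8$, the earlier exponent is $13/18\approx0.722$, while $\bfew\approx0.547$ and $\bmany=1/2$.

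\paragraph{Increasing the risk.} The second half of the main theorem of \cite{MMM19} concerns a risk $f\in[0,1]$ with mean $\mu$ and variance $\sigma^2$. It raises the mean to $\mu^{-pq}\Ex[f^{1+pq}]\ge\mu+pq\sigma^2/2$. Our attacks reach $\Ex[f^{1/\beta}]^\beta$ for the exponents above, which is always at least as large. When the risk is concentrated, both gains are quadratic in $\sigma$. We therefore give one more attack, which gains $\Omega(pq\sigma)$ whenever $f$ has bounded kurtosis.

\paragraph{What remains open.} With many parties we determine the exponent exactly, but the probability only up to a factor of $e$. We do not determine the transition between the two exponents, where $m$ is comparable to $\ln(1/\mu)$.

\paragraph{Further related work.} The bound $\mu^{1-k/m}$ for $p=1$ goes back to Ben-Or and Linial \cite{BL89}, and the rejection sampling attack of \cite{MMM19} follows Haitner and Omri \cite{HO14}. Later work obtained larger biases by giving the adversary more power. The targeted attacks of \cite{EMM20,EGMM21} decide which messages to replace after seeing them, and pay once per replaced message. Haitner and Karidi-Heller \cite{HK20} show that $\widetilde O(\sqrt m)$ adaptive corruptions nearly fix the outcome of any coin-flipping protocol, in a direction that the adversary does not choose. For one-round protocols, Chattopadhyay and Gurumukhani \cite{CG26} find a coalition of size $O(m/\sqrt{\log m})$ that nearly forces some outcome after seeing all honest messages. None of these results gives a static, targeted attack with a bound on the distance of each message.

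\subsection{Technical Overview}

\paragraph{Two losses in the earlier attack.} First, the attack of \cite{MMM19} tosses a coin of bias $p$ to decide whether to intervene. This raises an event of probability $a$ to $a+p(1-a)$, although the distance constraint allows $a+p$. The number $\alpha$ is the least exponent with $a^\alpha\le a+p$ for all $a\in[0,1]$. We show that in each round the worst case for the attacker is such a single event. This gives $\bfew$.

Second, let $L_i$ be the likelihood ratio between the cheating and the honest behavior of party $i$ along an execution. A coalition $C$ multiplies the probability of that execution by $\prod_{i\in C}L_i$. The analysis of \cite{MMM19} bounds the average over $C$ from below by the geometric mean $\prod_iL_i^q$. When $p=1$ this loses nothing in the worst case, because the best protocols take tiny steps and keep every $L_i$ near $1$. When $p<1$, a protocol can benefit from the distance constraint only by taking large steps, and then the geometric mean is too pessimistic. With many parties we can afford to corrupt each one independently, and the average becomes $\prod_i(1-q+qL_i)$.

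\paragraph{Potentials.} We handle both losses with one method. We find a concave function $\Phi$ with $\Phi(1)=1$ such that the current speaker can always make
\[
\Pr[\text{bad}\mid\text{transcript so far}]^{\beta}\cdot\prod_i\Phi(L_i)
\]
nondecreasing in expectation under the honest distribution. For $\bfew$ we use $\Phi(L)=L^q$. For $\bmany$ we use a larger function that still lies below $1-q+qL$. Both are obtained by minimax duality from an inequality about two numbers: the attacker's value if a given party is honest, and its value if that party is corrupted.

\paragraph{Matching protocols.} For few parties, the AND of suitably biased bits is optimal. With many parties, most of them never get to take a large step, so the protocol has to select those who do, and the adversary could try to bias this selection. Our protocol lets parties \emph{volunteer} to toss a coin. It sets the stakes so that a corrupted volunteer, cheating as much as it may, exactly breaks even. Control over the selection is then worthless.

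\section{Multi-Party Poisoning: Definitions and Main Results}

\paragraph{Notation.} We write $y_+=\max\{y,0\}$ and $\R_+=[0,\infty)$. For $v\in\R^K$, both $\bar v$ and $\avg_jv_j$ denote $\frac1K\sum_jv_j$. Distributions are discrete. Throughout, $0<p<1$, $1\le k\le m$ and $q=k/m$.

\begin{definition}[Multi-party protocols]
An $m$-party protocol runs for $n$ rounds. The prefix $x_{<t}$ of the transcript determines a speaker $i_t\in[m]$ and a distribution $\dist(x_{<t})$, and the speaker broadcasts $x_t\gets\dist(x_{<t})$. A deterministic aggregator maps the transcript $x$ to a hypothesis. The protocol is \emph{simple} if the order of the speakers is fixed and each party always samples from the same distribution.
\end{definition}

Simple protocols are the basic model of \cite{MMM19}. Our attacks apply to all protocols, and our matching protocols are simple.

\begin{definition}[$(k,p)$-poisoning \cite{MMM19}]
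A $(k,p)$-poisoning adversary chooses, possibly at random, a set $C$ of at most $k$ parties before the protocol starts. It sends $x_t$ whenever $i_t\in C$. Conditioned on $C$ and $x_{<t}$, this message must be within total variation distance $p$ of $\dist(x_{<t})$. The adversary is \emph{plausible} if the message always lies in the support of $\dist(x_{<t})$.
\end{definition}

The adversary wants to increase the mean of a function $f(x)\in[0,1]$, such as the risk of the hypothesis or the indicator of a bad property. Unless stated otherwise, expectations refer to an honest execution. We write
\[
\mu=\Ex[f],\qquad \|f\|_{1/\beta}=\Ex[f^{1/\beta}]^\beta,\qquad \hat f(x_{\le t})=\Ex[f\mid x_{\le t}].
\]
For Boolean $f$ we have $\|f\|_{1/\beta}=\mu^\beta$.

As in \cite{MMM19}, the adversary has oracle access to $f$ and to samplers for the honest messages. Arithmetic operations, powers, and draws from explicitly given finite distributions count as single steps. We let $N$ be an upper bound on $m$, $n$ and the length of the transcript.

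\begin{theorem}[Power of multi-party poisoning]\label{thm:attacks}
Fix any $m$-party protocol, any $f$ with values in $[0,1]$, and $\eps\in(0,1)$. For each bound below, there is a plausible $(k,p)$-poisoning attack under which the mean $\mu'$ of $f$ satisfies it.
\begin{enumerate}
\item For $\beta=\bfew(p,q)$,
\[\mu'\ge\|f\|_{1/\beta}-\eps.\]
\item For any $\theta\in(0,q)$ and $\beta=\bmany(p,\theta)$,
\[\mu'\ge\|f\|_{1/\beta}-e^{-2m(q-\theta)^2}-\eps.\]
\item For any $\lambda>0$,
\[\mu'\ge\mu+\frac{pq}{20}\,\Ex\Bigl[\min\Bigl\{\lambda,\frac{(f-\mu)^2}{\lambda}\Bigr\}\Bigr]-\eps.\]
\end{enumerate}
Given any positive $\nu\le\Ex[f^{1/\beta}]$, the first two attacks run in time $\poly(N/(\eps\nu))$. The third runs in time $\poly(N/\eps)$.
\end{theorem}

For Boolean $f$ we may take $\nu=\mu$. We may also always take $\nu=\eps^{1/\beta}$, since the bounds are trivial if $\Ex[f^{1/\beta}]$ is smaller. As $\beta\ge\alpha(p)$, the running time is then $\poly(N/\eps)$ for each fixed $p$.

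\begin{remark}[Comparison for real-valued losses]
By H\"older's inequality and $\bfew<1-pq$,
\[
\mu^{-pq}\,\Ex[f^{pq}\cdot f]\le\|f\|_{1/(1-pq)}\le\|f\|_{1/\bfew}.
\]
So Part 1 implies both halves of the main theorem of \cite{MMM19}. In Part 3, suppose that $f$ has variance $\sigma^2>0$ and kurtosis $\gamma=\Ex[(f-\mu)^4]/\sigma^4$. Taking $\lambda=\sigma\sqrt\gamma$ and using $\min\{1,y\}\ge y-y^2/4$ gives
\[
\mu'\ge\mu+\frac{pq\,\sigma}{27\sqrt\gamma}-\eps .
\]
For bounded $\gamma$, this gain exceeds $pq\sigma^2/2$ by an unbounded factor as $\sigma\to0$.
\end{remark}

For $\mu\in(0,1)$, let $\Val_{m,k,p}(\mu)$ be the infimum, over $m$-party protocols with a bad property of probability $\mu$, of the supremum, over all $(k,p)$-poisoning adversaries, of the probability of that property under attack. Here the adversaries need not be efficient or plausible.

\begin{theorem}[Optimality]\label{thm:tight}
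The following hold, even if the infimum is restricted to simple protocols.
\begin{enumerate}
\item If $\mu=\alpha^{m\ell/(1-\alpha)}$ for a positive integer $\ell$, then $\Val_{m,k,p}(\mu)=\mu^{\bfew}$. For fixed $m,k,p$ and arbitrary $\mu\to0$,
\[
\mu^{\bfew}\le\Val_{m,k,p}(\mu)\le\Bigl(1+O\Bigl(\frac1{\ln(1/\mu)}\Bigr)\Bigr)\mu^{\bfew}.
\]
\item For all $k<m$ and all $\mu$, we have $\Val_{m,k,p}(\mu)\le e\,\mu^{\bmany}$. If $\mu$ is fixed, $m\to\infty$ and $k/m\to q_0\in(0,1)$, then
\[
\mu^{\bmany(p,q_0)}\le\liminf\Val_{m,k,p}(\mu)\le\limsup\Val_{m,k,p}(\mu)\le e\,\mu^{\bmany(p,q_0)}.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:pot} proves Parts 1 and 2 of Theorem~\ref{thm:attacks}, and Section~\ref{sec:tight} proves Theorem~\ref{thm:tight}. Part 3 of Theorem~\ref{thm:attacks} has an independent proof, which is in Section~\ref{sec:risk}.

\section{Multi-Party Poisoning via Potentials}\label{sec:pot}

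We first state a general tampering theorem, and then derive our attacks from it.

\begin{definition}[Tilts]
Let $\cZ_K=\{z\in\R_+^K:\ \bar z=1,\ \avg_j(z_j-1)_+\le p\}$. Thus $z\in\cZ_K$ exactly when $(z_j/K)_j$ is a distribution within total variation distance $p$ of uniform.
\end{definition}

\begin{definition}[Potentials]
A concave nondecreasing function $\Phi\colon\R_+\to\R_+$ is a \emph{$(p,\beta)$-potential} if for all $K\ge1$, $w\in\R_+^K$ and $L\ge0$, there is a $z\in\cZ_K$ with
\begin{equation}\label{eq:pot}
\avg_j\,w_j^\beta\,\Phi(Lz_j)\ \ge\ \bar w^{\beta}\,\Phi(L).
\end{equation}
\end{definition}

\begin{theorem}[Tampering with a potential]\label{thm:pot}
Let $\beta,\delta\in(0,1)$, and let $\Phi$ be a $(p,\beta)$-potential with $\Phi(1)=1$. There is a tampering algorithm, running in time $\poly(N/\delta)$ with oracle access to $\Phi$, that has the following properties for every protocol and every $f$ with values in $[0,1]$.

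For each $C\subseteq[m]$, letting the parties in $C$ run the algorithm is a plausible $(|C|,p)$-poisoning attack. Let $V_C$ be the mean of $f$ under this attack. There are random variables $L_1,\dots,L_m\ge0$, jointly distributed with an honest transcript, such that
\[
V_C=\Ex\Bigl[f\prod_{i\in C}L_i\Bigr]\ \text{ for all }C,
\qquad\text{and}\qquad
\Ex\Bigl[f\prod_{i=1}^m\Phi(L_i)\Bigr]\ge(1-\delta)\bigl(\Ex[f^{1/\beta}]-\delta\bigr)_+^\beta .
\]
\end{theorem}

\subsection{Proving Theorem~\ref{thm:pot}}

Let $g=f^{1/\beta}$.

\subsubsection{Warm up: Exact Conditional Expectations}

Suppose that each honest message is uniform on $[K]$ and that $\hat g$ is known. Party $i$ keeps a number $L_i$, initially $1$. When it speaks, it applies \eqref{eq:pot} with $w_j=\hat g(x_{<t},j)$ and $L=L_i$. It sends $j$ with probability $z_j/K$ and multiplies $L_i$ by $z_j$. Then $L_i$ is a function of the transcript, and \eqref{eq:pot} says that $\hat g(x_{\le t})^\beta\prod_i\Phi(L_i)$ is a submartingale under the honest distribution. It starts at $\Ex[g]^\beta$ and ends at $f\prod_i\Phi(L_i)$.

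\subsubsection{The Polynomial-Time Attack}

In general, we run the same attack on a list of sampled candidates. Let $\eta=1/\lceil2n/\delta\rceil$ and $\Delta_t=2(n-t)\eta$. Choose $K=\poly(1/\eta)$ with $2(K+1)e^{-2K\eta^2}\le\eta$.

\begin{construction}[Tilted selection]\label{con:tilt}
Party $i$ starts with $L_i=1$. When it speaks in round $t$, it does the following.
\begin{enumerate}
\item Draw independent candidates $y_1,\dots,y_K\gets\dist(x_{<t})$. For each $j$, let $\tilde g_j$ be the average of $g$ over $K$ independent honest continuations of $(x_{<t},y_j)$. Set $w_j=(\tilde g_j-\Delta_t-\eta)_+$.
\item Compute $z\in\cZ_K$ with $\avg_jw_j^\beta\Phi(L_iz_j)\ge(1-\eta)\,\bar w^\beta\,\Phi(L_i)$.
\item Draw $J\in[K]$ with $\Pr[J=j]=z_j/K$. Send $y_J$, and replace $L_i$ by $L_iz_J$.
\end{enumerate}
\end{construction}

\begin{claim}
Step 2 can be carried out deterministically in time $\poly(K/\eta)$.
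\end{claim}
\begin{proof}
Call $\zeta\in\R_+^K$ \emph{admissible} if its entries are multiples of $\eta$, $\bar\zeta\le1$, and $\avg_j(\zeta_j-1)_+\le p$. Take $z$ satisfying \eqref{eq:pot}, and round each $(1-\eta)z_j+\eta$ down to a multiple of $\eta$. The result $\zeta$ is admissible and has $\zeta_j\ge(1-\eta)z_j$. Since $\Phi$ is concave, nonnegative and nondecreasing, $\Phi(L_i\zeta_j)\ge(1-\eta)\Phi(L_iz_j)$. Hence some admissible vector attains the required value.

A best admissible vector can be found by dynamic programming over $j$. The state consists of the partial sums of $\zeta_j$ and of $(\zeta_j-1)_+$, both of which are multiples of $\eta$ in $[0,K]$. Finally, raise the entries that are below $1$, never beyond $1$, until the average is $1$. This produces a member of $\cZ_K$ and does not decrease the objective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
The message sent is always an honest sample, so the attack is plausible. Given the past and the outcome of Step 1, the index $J$ is $p$-close to uniform. A uniform index would produce a message distributed as $\dist(x_{<t})$. So the distance constraint holds exactly, regardless of estimation errors.

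Consider a \emph{reference experiment} in which all parties run Construction~\ref{con:tilt}, except that every $J$ is drawn uniformly. Its transcript is honest. Let $L_1,\dots,L_m$ be the final values in this experiment. If the parties in $C$ switch to drawing $J$ as in Step 3, the transcript is distributed as under the attack by $C$. The switch multiplies the probability of each outcome of the experiment by $\prod_{i\in C}L_i$. This proves the formula for $V_C$.

In the reference experiment, let $L_{i,t}$ be the value of $L_i$ after round $t$, and put
\[
U_t=\bigl(\hat g(x_{\le t})-\Delta_t\bigr)_+^\beta\prod_{i=1}^m\Phi(L_{i,t}).
\]
Condition on everything before round $t$. The numbers $\tilde g_j$ are then independent, lie in $[0,1]$, and have mean $\hat g(x_{<t})$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$,
\[
|\tilde g_j-\hat g(x_{<t},y_j)|\le\eta\ \text{ for all }j,\qquad\text{and}\qquad|\avg_j\tilde g_j-\hat g(x_{<t})|\le\eta .
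\]
On this event, $(\hat g(x_{<t},y_j)-\Delta_t)_+\ge w_j$ for all $j$, and $\bar w\ge(\hat g(x_{<t})-\Delta_{t-1})_+$. By Step 2, the average of $U_t$ over the uniform index $J$ is then at least $(1-\eta)U_{t-1}$. Since $U_t\ge0$ always, we get $\Ex[U_t]\ge(1-\eta)^2\Ex[U_{t-1}]$. The theorem follows, because $U_n=f\prod_i\Phi(L_i)$, $U_0\ge(\Ex[g]-\delta)_+^\beta$ and $(1-\eta)^{2n}\ge1-\delta$.
\end{proof}

\subsection{Constructing Potentials}

For $v\in\R_+^K$, order the coordinates so that $v_1\ge\dots\ge v_K$, put $v_{K+1}=0$, and define
\[
T(v)=\sum_{j=1}^K(v_j-v_{j+1})\,b_j,\qquad\text{where } b_j=\min\{1,\ j/K+p\}.
\]
This is the Choquet integral associated with a total variation neighborhood, a standard object in robust statistics \cite{HS73}. It is positively homogeneous in $v$, and $T(v)\ge\bar v$. The next lemma reduces convex inequalities about $T$ to the case of a single event.

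\begin{lemma}\label{lem:layer}
Let $v\in\R_+^K$.
\begin{enumerate}
\item There is a $z\in\cZ_K$ with $\avg_jz_jv_j=T(v)$.
\item Let $c\colon\R_+\to\R$ be convex. Suppose that $a\,c(1/b)+(1-a)\,c(0)\le0$ for all $a\in(0,1]$ and $b=\min\{1,a+p\}$. If $v\ne0$, then $\avg_jc\bigl(v_j/T(v)\bigr)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1, take $z_1=Kb_1$ and $z_j=K(b_j-b_{j-1})$ for $j\ge2$. Then $\bar z=1$, $z_1\le1+Kp$, and $0\le z_j\le1$ for $j\ge2$. So $z\in\cZ_K$, and summation by parts gives the identity.

For Part 2, let $\mathbf 1_{[j]}$ be the indicator vector of the first $j$ coordinates. Then
\[
\frac{v}{T(v)}=\sum_{j=1}^K\frac{(v_j-v_{j+1})b_j}{T(v)}\cdot\frac{\mathbf 1_{[j]}}{b_j}
\]
is a convex combination. The convex function $y\mapsto\avg_lc(y_l)$ is nonpositive at each vector $\mathbf 1_{[j]}/b_j$, by the hypothesis with $a=j/K$.
\end{proof}

We use the following case of Sion's minimax theorem \cite{Sion58}. If $X$ and $Y$ are nonempty convex subsets of Euclidean spaces, $X$ is compact, and $F$ is continuous and affine in each argument, then $\max_X\inf_YF=\inf_Y\max_XF$.

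\begin{lemma}[Potentials from duality]\label{lem:dual}
Let $\beta\in(0,1)$, and let $\cK\subseteq\R_+^2$ be a closed convex cone containing $(1,1)$. Let $M\colon\cK\to\R_+$ be concave and homogeneous of degree one, with $M(1,1)=1$. Suppose that for all $K$ and all $(u_1,v_1),\dots,(u_K,v_K)\in\cK$, we have $(\bar u,T(v))\in\cK$ and
\begin{equation}\label{eq:bellman}
\avg_j\,M(u_j,v_j)^{1/\beta}\ \le\ M\bigl(\bar u,T(v)\bigr)^{1/\beta}.
\end{equation}
Then, for every $\theta\in(0,1]$, the following function is a $(p,\beta)$-potential:
\[
\Phi(L)=\inf\bigl\{(1-\theta)u+\theta Lv:\ (u,v)\in\cK,\ M(u,v)\ge1\bigr\}.
\]
\end{lemma}
\begin{proof}
As an infimum of nonnegative nondecreasing affine functions, $\Phi$ is nonnegative, nondecreasing and concave. Fix $L$ and $w$. The case $w=0$ is trivial, so by scaling we may assume $\bar w=1$. The set $\cV=\{(u,v)\in\cK:M(u,v)\ge1\}$ is nonempty and convex. On $\cZ_K\times\cV^K$, define
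\[
F\bigl(z,(u_j,v_j)_j\bigr)=\avg_j\,w_j^\beta\bigl((1-\theta)u_j+\theta Lz_jv_j\bigr).
\]
Its infimum over $\cV^K$ is the left side of \eqref{eq:pot}. By the minimax theorem, it suffices to show that $\max_zF\ge\Phi(L)$ at each point of $\cV^K$.

Put $(u'_j,v'_j)=w_j^\beta(u_j,v_j)$. By Lemma~\ref{lem:layer}, $\max_zF\ge(1-\theta)\bar u'+\theta L\,T(v')$. By \eqref{eq:bellman},
\[
M(\bar u',T(v'))^{1/\beta}\ge\avg_jw_jM(u_j,v_j)^{1/\beta}\ge1 .
\]
So $(\bar u',T(v'))\in\cV$, and hence $\max_zF\ge\Phi(L)$.
\end{proof}

\subsection{Obtaining $(k,p)$-Poisoning: Parts 1 and 2 of Theorem~\ref{thm:attacks}}

In both proofs we apply Theorem~\ref{thm:pot} with $\delta=\eps\nu/2$, which gives
\begin{equation}\label{eq:use}
\Ex\Bigl[f\prod_i\Phi(L_i)\Bigr]\ge(1-\eps/2)^{1+\beta}\,\|f\|_{1/\beta}\ge\|f\|_{1/\beta}-\eps .
\end{equation}
In both, \eqref{eq:bellman} is trivial for $v=0$, so we assume $v\neq0$ when checking it.

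\begin{proof}[Proof of Theorem~\ref{thm:attacks}, Part 1]
Let $\beta=1-q+q\alpha$, $\cK=\R_+^2$ and $M(u,v)=u^{1-q}v^q$, with the convention $u^0=1$. By Lemma~\ref{lem:exp}, $a^\alpha\le\min\{1,a+p\}$ on $[0,1]$. So Lemma~\ref{lem:layer} applies to $c(y)=y^{1/\alpha}-1$ and gives $\avg_jv_j^{1/\alpha}\le T(v)^{1/\alpha}$. Since $(1-q)/\beta+q\alpha/\beta=1$, H\"older's inequality yields
\[
\avg_j\,u_j^{(1-q)/\beta}v_j^{q/\beta}\le\bar u^{(1-q)/\beta}\bigl(\avg_jv_j^{1/\alpha}\bigr)^{q\alpha/\beta}\le\bigl(\bar u^{1-q}\,T(v)^q\bigr)^{1/\beta}.
\]
This is \eqref{eq:bellman}. With $\theta=q$, the potential of Lemma~\ref{lem:dual} is $\Phi(L)=L^q$. Indeed, the weighted AM--GM inequality gives $\Phi(L)\ge L^q$. For $L>0$ the point $(L^q,L^{q-1})$ attains this bound, and $\Phi(0)=0$ follows by monotonicity.

The adversary corrupts a uniformly random set $C$ of size $k$ and runs Construction~\ref{con:tilt}. Each party lies in $C$ with probability $q$. So, as in \cite{MMM19}, the AM--GM inequality gives $\Ex_C\prod_{i\in C}L_i\ge\prod_iL_i^q$ pointwise. Hence $\Ex_CV_C\ge\Ex[f\prod_i\Phi(L_i)]$, and \eqref{eq:use} completes the proof.
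\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attacks}, Part 2]
Let $\beta=\bmany(p,\theta)$, $r=1/\beta$ and $\kappa=(1-\theta)/\beta$. By Lemma~\ref{lem:exp}, we have $0<\kappa<1$ and
\begin{equation}\label{eq:key}
a\,b^{-r}\le1-\kappa+\kappa\,a/b\qquad\text{whenever }0\le a\le1-p\text{ and }b=a+p .
\end{equation}
The same inequality holds for $b=1$ and any $a\le1$, where it reads $(1-\kappa)a\le1-\kappa$. Take
\[
\cK=\{(u,v):0\le u\le v\},\qquad M(u,v)=v^{1-\beta}\bigl((1-\kappa)v+\kappa u\bigr)^\beta .
\]
The function $M$ is a weighted geometric mean of nonnegative linear forms, so it is concave and homogeneous of degree one. Also $M(u,v)^r=(1-\kappa)v^r+\kappa uv^{r-1}$.

We check the hypothesis of Lemma~\ref{lem:dual}. Since $\bar u\le\bar v\le T(v)$, the pair $(\bar u,T(v))$ lies in $\cK$. By homogeneity, we may assume $T(v)=1$. Using $0\le u_j\le v_j$,
\[
\avg_jM(u_j,v_j)^r-M(\bar u,1)^r=\avg_j\bigl[(1-\kappa)(v_j^r-1)+\kappa u_j(v_j^{r-1}-1)\bigr]\le\avg_jc(v_j),
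\]
where $c(y)=(1-\kappa)(y^r-1)+\kappa\,(y^r-y)_+$. The function $c$ is convex. For $b=\min\{1,a+p\}$, inequality \eqref{eq:key} and its extension to $b=1$ give
\[
a\,c(1/b)+(1-a)\,c(0)=a\,b^{-r}-(1-\kappa)-\kappa\,a/b\le0 .
\]
So $\avg_jc(v_j)\le0$ by Lemma~\ref{lem:layer}, which proves \eqref{eq:bellman}.

Let $\Phi$ be the resulting potential with parameter $\theta$. The point $(1,1)$ shows that
\[
\Phi(L)\le1-\theta+\theta L .
\]
Since $\beta\kappa=1-\theta$, the AM--GM inequality gives
\[
(1-\theta)u+\theta v=(1-\beta)v+\beta\bigl((1-\kappa)v+\kappa u\bigr)\ge M(u,v),
\]
and so $\Phi(1)=1$. To evaluate $\Phi$, substitute $y=u/v$:
\[
\Phi(L)=\min_{0\le y\le1}\frac{(1-\theta)y+\theta L}{(1-\kappa+\kappa y)^\beta}.
\]
The derivative in $y$ has the sign of the increasing affine function $1-\kappa+\kappa(1-\beta)y-\theta L$. The minimizer is therefore the point of $[0,1]$ nearest to its root.

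The adversary puts each party in $C$ independently with probability $\theta$. By \eqref{eq:use},
\[
\Ex_CV_C=\Ex\Bigl[f\prod_i(1-\theta+\theta L_i)\Bigr]\ge\Ex\Bigl[f\prod_i\Phi(L_i)\Bigr]\ge\|f\|_{1/\beta}-\eps .
\]
It runs Construction~\ref{con:tilt} if $|C|\le k$, and otherwise corrupts nobody. By Hoeffding's inequality, this costs at most $\Pr[|C|>k]\le e^{-2m(q-\theta)^2}$.
\end{proof}

\section{Matching Protocols: Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

The lower bounds in Theorem~\ref{thm:tight} follow from Theorem~\ref{thm:attacks} by letting $\eps\to0$. For Part 2, take $\theta=k/m-m^{-1/3}$ and use the continuity of $\bmany$ in its second argument (Lemma~\ref{lem:exp}). It remains to construct the protocols. In each of them the aggregator outputs one of two hypotheses, called good and bad. To bound an attack we may condition on $C$. We may also assume $|C|=k$, since a corrupted party can behave honestly.

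\subsection{A Fixed Number of Parties}

The AND of biased bits is a standard example of a protocol that is hard to bias in one direction (see, e.g., \cite{HK20}). The usual choice makes each bit almost surely $1$. Here the right bias is a constant that depends on $p$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}, Part 1]
Let $y_*=\ln(1/\alpha)/(1-\alpha)$, $\ell=\lceil\ln(1/\mu)/(my_*)\rceil$ and $y=\ln(1/\mu)/(m\ell)$. Then $0\le y_*-y\le y_*/\ell$. Each party sends $\ell$ bits, each of which is $1$ with probability $a=e^{-y}$. The outcome is bad if all bits are $1$, which has probability $\mu$. Under attack, this probability is at most
\[
a^{(m-k)\ell}(a+p)^{k\ell}=\mu^{\bfew}\,e^{k\ell\varphi(y)},\qquad\text{where }\varphi(y)=\ln(e^{-y}+p)+\alpha y .
\]
By Lemma~\ref{lem:exp}, $\varphi\ge0$ on $\R_+$ and $\varphi(y_*)=0$, so $\varphi'(y_*)=0$. Moreover $\varphi''(y)=pe^{-y}/(e^{-y}+p)^2\le1/4$. Hence
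\[
k\ell\varphi(y)\le\frac{ky_*^2}{8\ell}=O\Bigl(\frac1{\ln(1/\mu)}\Bigr).
\]
If $\mu=\alpha^{m\ell/(1-\alpha)}$, then $y=y_*$ and the bound is exactly $\mu^{\bfew}$.
\end{proof}

\subsection{Many Parties}

Let $k<m$ and $\beta=\bmany(p,q)$. Let $b$ attain the maximum in $\Lambda_p(\beta)$, and put $a=b-p$ and $s=b^{-1/\beta}$. By Lemma~\ref{lem:exp},
\begin{equation}\label{eq:params}
\max\{p,1/e\}<b<1,\qquad\beta\,(1-as)=(1-q)\,p/b>0 .
\end{equation}
For a small $\delta>0$, let $\rho=1-(1-\delta)^m$ and
\[
\xi=\frac{\rho\,(1-as)}{1-\rho}=m\delta(1-as)+O(\delta^2).
\]
In this subsection, $O(\cdot)$ refers to $\delta\to0$ with $m,k,p,\mu$ fixed. We take $\delta$ small enough that $1+\xi\le s$.

\begin{construction}[The volunteer protocol]
The aggregator keeps a score $R$, initially $\mu$. While $0<R\le1/s$, the parties run the following phase.
\begin{enumerate}
\item Each party in turn sends a bit that is $1$ with probability $\delta$. A party that sends $1$ is a \emph{volunteer}.
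\item If there is no volunteer, $R$ is multiplied by $1+\xi$.
\item Otherwise the first volunteer sends a coin that is $1$ with probability $a$. If the coin is $1$, then $R$ is multiplied by $s$. If it is $0$, then $R$ is set to $0$.
\end{enumerate}
If the phases end with $R=0$, the outcome is good. If they end with $R>1/s$, party $1$ sends a bit that is $1$ with probability $R$, and the outcome is bad exactly when this bit is $1$.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, Part 2]
The score never exceeds $1$, and each phase either sets it to $0$ or multiplies it by at least $1+\xi$. So there are at most $\ln(1/\mu)/\ln(1+\xi)=O(1/\delta)$ phases. Since $(1-\rho)(1+\xi)+\rho as=1$, the score is a martingale in an honest execution. The outcome is therefore bad with probability exactly $\mu$.

The protocol uses finitely many biases. To make it simple, let the parties speak in cyclic order for a fixed, large enough number of rounds. Every message is a tuple of independent bits, one for each bias. The aggregator reads the bits that the construction prescribes and ignores the others.

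Fix an attack by a set $C$ of size $k$, and condition on the transcript before some phase. Consider the factor by which $R^\beta$ is multiplied in this phase. If nobody volunteers, it is $(1+\xi)^\beta$. Otherwise, its expectation given the transcript just before the coin is
\[
as^\beta=a/b\ \text{ if the first volunteer is honest,}\qquad
\text{at most }(a+p)s^\beta=1\ \text{ if it is corrupted.}
\]
It remains to bound the mean of these three values, $(1+\xi)^\beta$, $a/b$ and $1$, over Step 1. For this we let the corrupted parties choose their bits in Step 1 freely. After fixing the adversary's randomness and the ignored bits of the honest parties, its strategy in Step 1 is deterministic. There are two cases.

If some corrupted party volunteers whenever nobody has done so before it, then there is always a volunteer, and the mean is at most $1$. Otherwise the first volunteer, if there is one, is honest. The mean is then
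\[
(1-\delta)^{m-k}(1+\xi)^\beta+\bigl(1-(1-\delta)^{m-k}\bigr)\frac ab
=1+m\delta\Bigl(\beta(1-as)-(1-q)\frac pb\Bigr)+O(\delta^2),
\]
which is $1+O(\delta^2)$ by \eqref{eq:params}.

Multiplying over the $O(1/\delta)$ phases, the final score satisfies $\Ex[R^\beta]\le(1+O(\delta))\mu^\beta$ under attack, uniformly over all attacks. A bad outcome requires $R>1/s$. By Markov's inequality, its probability is at most
\[
s^\beta\,(1+O(\delta))\,\mu^\beta=\frac{1+O(\delta)}{b}\,\mu^\beta .
\]
Since $b>1/e$, this is less than $e\mu^\beta$ when $\delta$ is small enough.
\end{proof}

\section{Increasing a Concentrated Risk: Part 3 of Theorem~\ref{thm:attacks}}\label{sec:risk}

The attack chooses between two honest samples, as the resetting attacks of \cite{MDM18} do. As in \cite{HK20}, we use relative entropy to compare a gently attacked execution with an honest one. Let $\clip(y)=\max\{-1,\min\{1,y\}\}$.

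\begin{construction}[Clipped comparison]
Corrupt a uniformly random set $C$ of size $k$. In each round $t$ with $i_t\in C$, draw independent $y,y'\gets\dist(x_{<t})$ and let
\[
D=\bigl(\hat f(x_{<t},y)-\hat f(x_{<t},y')\bigr)/\lambda .
\]
Send $y$ with probability $(1+p\clip D)/2$, and otherwise send $y'$.
\end{construction}

The choice between $y$ and $y'$ is within distance $p/2$ of uniform, so this is a plausible $(k,p)$-poisoning attack. We first analyze it with exact values of $\hat f$. For every round, corrupted or not, define $D$ as above, and put
\[
\omega_t=\Ex_{y,y'}[D\clip D]=\Ex_{y,y'}\min\{D^2,|D|\},\qquad S_C=\sum_{t:\,i_t\in C}\omega_t,\qquad S=\sum_{t=1}^n\omega_t .
\]
Note that $\omega_t$ is a function of $x_{<t}$.

\begin{claim}\label{clm:gain}
The attack increases the mean of $f$ by at least $\frac{pq\lambda}{4}(1-1/e)\,\Ex\min\{1,S\}$.
\end{claim}
\begin{proof}
Fix $C$. Let $P$ and $Q$ be the honest and the attacked distributions of the transcript. A corrupted round increases $\hat f$ by $p\lambda\omega_t/2$ in conditional expectation, and an honest round by $0$. So $\Ex_Q[f]-\mu=\frac{p\lambda}2\Ex_Q[S_C]$.

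In a corrupted round, the message has density $1+p\Ex_{y'}\clip D$ with respect to $\dist(x_{<t})$. Relative entropy is at most the $\chi^2$-divergence, which here is at most $p^2\Ex_{y,y'}(\clip D)^2\le\omega_t$. By the chain rule, $\KL(Q\|P)\le\Ex_Q[S_C]$. Jensen's inequality now gives
\[
\Ex_P[e^{-S_C}]\ge\exp\bigl(-\Ex_Q[S_C]-\KL(Q\|P)\bigr)\ge1-2\Ex_Q[S_C].
\]
Thus $\Ex_Q[f]-\mu\ge\frac{p\lambda}4\Ex_P[1-e^{-S_C}]$.

For a fixed transcript with $S>0$, concavity gives $1-e^{-S_C}\ge(S_C/S)(1-e^{-S})$, and $\Ex_C[S_C]=qS$. Averaging over $C$ and using $1-e^{-S}\ge(1-1/e)\min\{1,S\}$ proves the claim.
\end{proof}

\begin{claim}\label{clm:spread}
$\Ex\min\{1,(f-\mu)^2/\lambda^2\}\le3\,\Ex\min\{1,S\}$.
\end{claim}
\begin{proof}
Let $X_t=(\hat f(x_{\le t})-\mu)/\lambda$. Let $H(u)=u^2$ for $|u|\le1$, and $H(u)=2|u|-1$ otherwise. Then $H$ is convex, $H'=2\clip$, and $H(u)\ge\min\{1,u^2\}$. For all $u$ and $d$,
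\[
\frac{H(u+d)+H(u-d)}2-H(u)=\int_0^{|d|}\bigl(\clip(u+w)-\clip(u-w)\bigr)\,dw\le2\min\{d^2,|d|\}.
\]
Given $x_{<t}$, the increment $X_t-X_{t-1}$ is distributed as $\Ex_{y'}D$, and $D$ is symmetric. By Jensen's inequality,
\[
\Ex[H(X_t)\mid x_{<t}]\le\Ex_{y,y'}H(X_{t-1}+D)\le H(X_{t-1})+2\omega_t .
\]
Let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $\omega_1+\dots+\omega_t\le1$. The event $\{\tau\ge t\}$ is determined by $x_{<t}$, so summing gives
\[
\Ex H(X_\tau)\le2\Ex\sum_{t\le\tau}\omega_t\le2\Ex\min\{1,S\}.
\]
If $S\le1$ then $\tau=n$. Hence $\Ex\min\{1,X_n^2\}\le\Pr[S>1]+\Ex H(X_\tau)\le3\Ex\min\{1,S\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attacks}, Part 3]
Since $(1-1/e)/12>1/20$, Claims~\ref{clm:gain} and~\ref{clm:spread} give the bound when $\hat f$ is known exactly. We now make the attack efficient. If $\lambda\le\eps$, honest behavior already meets the bound. Otherwise, replace each of the two values of $\hat f$ by an average over $K=\lceil n^2/\eps^4\rceil$ honest continuations. The choice between $y$ and $y'$ remains within $p/2$ of uniform, so the attack remains legal. Each estimate has expected error at most $1/(2\sqrt K)$, so the probability of choosing $y$ changes by at most $1/(2\lambda\sqrt K)$ in expectation. Coupling the two attacks round by round, their transcripts differ with probability at most $n/(2\lambda\sqrt K)\le\eps$.
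\end{proof}

\begin{thebibliography}{ACMPS14}

\bibitem[ACMPS14]{ACMPS14} P.~Austrin, K.-M.~Chung, M.~Mahmoody, R.~Pass and K.~Seth. On the impossibility of cryptography with tamperable randomness. In \emph{CRYPTO}, 2014.

\bibitem[BL89]{BL89} M.~Ben-Or and N.~Linial. Collective coin flipping. \emph{Advances in Computing Research}, 5, 1989.

\bibitem[CG26]{CG26} E.~Chattopadhyay and M.~Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401, 2026.

\bibitem[EGMM21]{EGMM21} O.~Etesami, J.~Gao, S.~Mahloujifar and M.~Mahmoody. Polynomial-time targeted attacks on coin tossing for any number of corruptions. In \emph{TCC}, 2021.

\bibitem[EMM20]{EMM20} O.~Etesami, S.~Mahloujifar and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020. arXiv:1907.05401.

\bibitem[HK20]{HK20} I.~Haitner and Y.~Karidi-Heller. A tight lower bound on adaptively secure full-information coin flip. In \emph{FOCS}, 2020. arXiv:2005.01565.

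\bibitem[HO14]{HO14} I.~Haitner and E.~Omri. Coin flipping with constant bias implies one-way functions. \emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem[HS73]{HS73} P.~J.~Huber and V.~Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics}, 1(2), 1973.

\bibitem[KL93]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem[MDM18]{MDM18} S.~Mahloujifar, D.~I.~Diochnos and M.~Mahmoody. Learning under $p$-tampering attacks. In \emph{ALT}, 2018. arXiv:1711.03707.

\bibitem[MM17]{MM17} S.~Mahloujifar and M.~Mahmoody. Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. In \emph{TCC}, 2017.

\bibitem[MMM19]{MMM19} S.~Mahloujifar, M.~Mahmoody and A.~Mohammed. Universal multi-party poisoning attacks. In \emph{ICML}, PMLR 97:4274--4283, 2019. Full version: arXiv:1809.03474.

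\bibitem[Sio58]{Sion58} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem[Val85]{Val85} L.~G.~Valiant. Learning disjunctions of conjunctions. In \emph{IJCAI}, 1985.

\end{thebibliography}

\appendix
\section{Inequalities for the Exponents}

\begin{lemma}\label{lem:exp}
Let $p\in(0,1)$, and let $q\in(0,1]$ be any real number.
\begin{enumerate}
\item Equation \eqref{eq:few} has a unique solution $\alpha\in(0,1)$. For all $a\in[0,1]$ we have $a^\alpha\le a+p$, with equality at $a_*=\alpha^{1/(1-\alpha)}$. Moreover $p<1-\alpha<ep$, and $(1-\alpha)/p\to e$ as $p\to0$.
\item Equation \eqref{eq:many} has a unique solution $\bmany\in[\alpha,1)$, which is continuous in $q$.
\item Let $q<1$, $\beta=\bmany$, $r=1/\beta$ and $\kappa=(1-q)/\beta$. Then $0<\kappa<1$, inequality \eqref{eq:key} holds, and every maximizer $b$ in $\Lambda_p(\beta)$ satisfies \eqref{eq:params} with $a=b-p$ and $s=b^{-r}$.
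\item For $q<1$ we have $1-epq\le\bmany<\bfew<1-pq$. For $q=1$, both exponents equal $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} For $\alpha\in(0,1)$, the concave function $a^\alpha-a$ attains its maximum on $[0,1]$ at $\alpha^{1/(1-\alpha)}$, where it equals $(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. This maximum decreases continuously and strictly from $1$ to $0$ as $\alpha$ goes from $0$ to $1$. Since $0<\alpha\ln(1/\alpha)<1-\alpha$, we have $1/e<\alpha^{\alpha/(1-\alpha)}<1$. This quantity tends to $1/e$ as $\alpha\to1$. All the assertions follow.

\emph{Part 2.} For $b=a+p$ and any real $\kappa$ and $r$, we have the identity
\begin{equation}\label{eq:identity}
1-\kappa+\kappa\,\frac ab-a\,b^{-r}=\frac1b\Bigl((1-\kappa)\,p-(b-p)(b^{1-r}-1)\Bigr).
\end{equation}
Take $\kappa=0$ and $r=1/\alpha$. By Part 1, the left side is nonnegative for $a\in[0,1-p]$ and vanishes at $a_*$, which lies in this interval. So $\Lambda_p(\alpha)=1$. The function $\Lambda_p$ is continuous and strictly decreasing on $(0,1]$, and $\Lambda_p(1)=0$. Therefore $\beta(1-\Lambda_p(\beta))$ increases continuously and strictly from $0$ to $1$ on $[\alpha,1]$.

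\emph{Part 3.} Here $\alpha<\beta<1$ and $1-\kappa=\Lambda_p(\beta)\in(0,1)$. Identity \eqref{eq:identity} gives \eqref{eq:key}, with equality at a maximizer $b$. This equality reads $1-as=\kappa p/b$, which is the second assertion of \eqref{eq:params}. The function $(b-p)(b^{1-r}-1)$ vanishes at $p$ and at $1$ and is positive in between. So $p<b<1$, and its derivative vanishes at $b$. Hence
\[
(r-1)\ln(1/b)\le b^{1-r}-1=(r-1)\,as<r-1,
\]
which gives $b>1/e$.

\emph{Part 4.} The case $q=1$ follows from $\Lambda_p(\alpha)=1$, and $\bfew<1-pq$ follows from Part 1. Let $q<1$. Put $\beta=\bfew$, $r=1/\beta$ and $\kappa=(1-q)/\beta$, so that $1-\kappa=q\alpha r$ and $r-\kappa=qr$. For $0\le a\le1-p$ and $b=a+p$, the strict AM--GM inequality and $a^\alpha\le b$ give
\[
1-\kappa+\kappa\,\frac ab>\Bigl(\frac ab\Bigr)^\kappa\ge\Bigl(\frac ab\Bigr)^\kappa\Bigl(\frac{a^\alpha}{b}\Bigr)^{qr}=a\,b^{-r}.
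\]
By \eqref{eq:identity} and compactness, $\Lambda_p(\beta)<1-\kappa$. That is, $\beta(1-\Lambda_p(\beta))>1-q$, and so $\bmany<\bfew$.

Finally, let $\beta=\bmany$, so that $q=1-\beta+\beta\Lambda_p(\beta)$. If $p>1/e$, then $1-\beta\le q<epq$. If $p\le1/e$, take $b=1/e$ in $\Lambda_p$. Since $e^{1/\beta-1}-1\ge1/\beta-1$, this gives $\beta\Lambda_p(\beta)\ge(1-\beta)\bigl(\frac1{ep}-1\bigr)$. Hence $q\ge(1-\beta)/(ep)$.
\end{proof}

\end{document}
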